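# A Short Proof of the Piecewise Smoothness of the Moreau–Yosida Gradient for Constrained Convex Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a convex program with a piecewise $C^2$ objective and $C^2$ convex inequality constraints. Meng and Zhao proved that the gradient of its Moreau–Yosida regularization is locally piecewise smooth, and hence semismooth, if their qualification (GAIPCQ) holds at the proximal point. Their argument presupposes that the nearby proximal subproblems have Lagrange multipliers, as they do under Slater's condition. We give a short proof under these hypotheses, without their non-degeneracy assumption. The graph of the proximal mapping is covered by finitely many smooth manifolds, and Lipschitz continuity forces those that are needed to be graphs of smooth functions. No Hessian is computed, and no sign or limit of a multiplier is used. An example shows that the existence of multipliers cannot be omitted.

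*Key Words:* Moreau–Yosida regularization; Proximal mapping; Piecewise $C^k$ functions; Semismooth functions.

*AMS Subject Classification:* 90C25; 90C31; 49J52.

## 1. INTRODUCTION

This paper concerns the convex program

$$\min f_0(y)\quad\text{s.t. } f_i(y)\le 0,\quad i\in I=\{1,\dots,m\}. \tag{1}$$

Throughout, $f_0:R^n\to R$ is convex and piecewise $C^2$, each $f_i:R^n\to R$, $i\in I$, is convex and $C^2$, and the feasible set $D$ is nonempty. Fix a symmetric positive definite matrix $M$ and write $\|z\|_M^2=z^TMz$. The Moreau–Yosida regularization of (1) is

$$\eta(x)=\min_{y\in D}\Big\{f_0(y)+\tfrac12\|y-x\|_M^2\Big\}, \tag{2}$$

and the unique minimizer $p(x)$ in (2) is the proximal point of $x$. It is classical (Moreau, 1965; Hiriart-Urruty and Lemaréchal, 1993, Sec. XV.4) that $\eta$ is convex and differentiable, that its minimizers are the solutions of (1), and that

$$g(x):=\nabla\eta(x)=M(x-p(x)),\qquad \|p(x)-p(x')\|_M\le\|x-x'\|_M. \tag{3}$$

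The superlinear convergence theory of Newton-type methods for $g(x)=0$ rests on the semismoothness of $g$ (Qi and Sun, 1993; Fukushima and Qi, 1996). This property is usually obtained from piecewise smoothness.

Pang and Ralph (1996) established piecewise smoothness of Euclidean projections under a constant rank qualification; see also Facchinei and Pang (2003, Sec. 4.5). Under a qualification of the same kind, Sun and Han (1997) treated the regularization of a maximum of finitely many $C^2$ convex functions. Mifflin et al. (1999) covered finite piecewise $C^2$ convex functions under the weaker qualification (AIPCQ). Meng and Zhao (2004, Proposition 3.1) extended this to the constrained problem (1) under (GAIPCQ), and theirs is the theorem we reprove. By a different route, Meng et al. (2005) reduced the semismoothness of $g$ to that of the projection onto an epigraph, which must then be verified separately.

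The proof of Meng and Zhao, like those of Pang and Ralph and of Mifflin et al., applies the implicit function theorem to Karush–Kuhn–Tucker systems whose unknowns include the multipliers. For problem (1), this method has four steps:

(i) Find nonnegative multipliers supported on independent gradients.

(ii) Show that these multipliers converge as the argument tends to $x$.

(iii) Restrict attention to pieces of $f_0$ that have positive semidefinite Hessians and still generate $\partial f_0$.

(iv) Deduce from the signs in (i) and (iii) that a bordered Hessian is nonsingular.

In the proof below, step (i) becomes the choice of an arbitrary basis, and steps (ii)–(iv) give way to one difference quotient. We write the optimality conditions as finitely many systems of $n$ equations in $(x,p(x))$ alone. Each system has full rank by its triangular form. For every system that cannot be discarded, the Lipschitz bound in (3) then supplies the nonsingularity required by the implicit function theorem. That theorem and (3) are the only results quoted in the proof of piecewise smoothness.

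One hypothesis needs comment. Meng and Zhao take the existence of multipliers for (2) as given, in their equations (20) and (46), without listing it among their assumptions. We state it explicitly, in a weaker form. It holds under Slater's condition, and the theorem is false without it (Example 3.1). Their Assumption 3.4, that the vector of constraint multipliers is never zero when some constraint is active, is not needed.

Several ingredients come from earlier work. Eliminating multipliers by a smooth null-space basis is standard in nonlinear programming (e.g., Goodman, 1985). The resulting equations describe normal bundles, up to a change of variables. Lewis and Liang (2018, Theorems 4.6 and 5.5) use normal bundles and the same triangular form for subdifferential graphs that are locally a single manifold. The principle that a Lipschitz mapping with a smooth graph is smooth is also known; see Rockafellar (1985) and Gfrerer (2024, Lemmas 2.7 and 2.9). Discarding redundant members of a finite cover is the idea behind essentially active pieces (Scholtes, 2012, Sec. 4.1). Our contribution is to combine the last two ideas in Lemma 3.1 and to use that lemma in place of the second-order analysis.

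Section 2 fixes the definitions, Sec. 3 contains the proof and the example, and Sec. 4 concludes.

## 2. DEFINITIONS AND BASIC FACTS

**Definition 2.1.** A continuous mapping $\psi$ on an open set $W\subseteq R^n$ is *piecewise $C^k$* if there are finitely many $C^k$ mappings on $W$, called its *pieces*, such that at each point of $W$ at least one of them agrees with $\psi$. *Piecewise smooth* means piecewise $C^1$.

**Definition 2.2** (Qi and Sun, 1993). Let $F$ be locally Lipschitz, with Clarke generalized Jacobian $\partial F$. Then $F$ is *semismooth* at $x$ if, for every $d$, the vectors $Vd'$ with $V\in\partial F(x+td')$ have a limit as $d'\to d$ and $t\downarrow0$.

A piecewise smooth mapping is semismooth at every point of its domain (Ulbrich, 2011, Proposition 2.26). A mapping that is semismooth at $x$ is directionally differentiable there (Qi and Sun, 1993).

Fix $C^2$ pieces $\{h_j\}_{j\in\widehat J}$ of $f_0$ on $R^n$. They need not be convex. For $y\in D$, put

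$$J(y)=\{j\in\widehat J: h_j(y)=f_0(y)\},\qquad I(y)=\{i\in I: f_i(y)=0\}.$$

A pair $(J,K)$ with $J\subseteq\widehat J$ and $K\subseteq I$ is called *active* at $y$ if $J\subseteq J(y)$ and $K\subseteq I(y)$. It is called *independent* at $y$ if the vectors

$$\begin{pmatrix}\nabla h_j(y)\\1\end{pmatrix},\ j\in J,\qquad \begin{pmatrix}\nabla f_i(y)\\0\end{pmatrix},\ i\in K, \tag{4}$$

are linearly independent. The set $K$ may be empty.

**Definition 2.3** (Meng and Zhao, 2004). The *generalized affine independence preserving constraint qualification* (GAIPCQ) holds at $\bar y\in D$ if the following is true: whenever a pair is active at $\bar y$, and is active and independent at every point of some sequence in $D$ converging to $\bar y$, it is independent at $\bar y$.

There are finitely many pairs, and by continuity a pair that is active along a convergent sequence is active at its limit. So (GAIPCQ) at $\bar y$ can be restated as follows:

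$$\text{for all } y\in D \text{ near } \bar y,\text{ each pair active and independent at } y \text{ is independent at } \bar y. \tag{5}$$

**Definition 2.4.** We say that *multipliers exist* at $w\in R^n$ if, with $y=p(w)$, there are real numbers $\lambda_j,\mu_i$ such that

$$\begin{pmatrix}M(w-y)\\1\end{pmatrix}=\sum_{j\in J(y)}\lambda_j\begin{pmatrix}\nabla h_j(y)\\1\end{pmatrix}+\sum_{i\in I(y)}\mu_i\begin{pmatrix}\nabla f_i(y)\\0\end{pmatrix}. \tag{6}$$

This is equation (20) of Meng and Zhao (2004) with the sign conditions removed. The next fact is standard. It serves only to verify (6) and is not used in the proof of the theorem.

**Proposition 2.1.** *Suppose that Slater's condition holds, that is, some point of $D$ satisfies every nonaffine constraint strictly. Then multipliers exist at every $w\in R^n$.*

*Proof.* Let $y=p(w)$. The Kuhn–Tucker theorem (Rockafellar, 1970, Theorems 28.2 and 28.3), applied to (2), gives $v\in\partial f_0(y)$ and $\mu_i\ge0$ with

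$$M(w-y)=v+\sum_{i\in I(y)}\mu_i\nabla f_i(y).$$

Given $d\in R^n$, some one piece $h_j$ agrees with $f_0$ at the points $y+t_kd$ for a sequence $t_k\downarrow0$. Then $j\in J(y)$, and the subgradient inequality yields $v^Td\le\nabla h_j(y)^Td$. By separation, $v$ is a convex combination of the vectors $\nabla h_j(y)$, $j\in J(y)$. This gives (6). □

## 3. PIECEWISE SMOOTHNESS OF $g$

We begin with a lemma that involves no optimization. For a mapping $G(w,y)$, the partial Jacobians are denoted by $G_w$ and $G_y$.

**Lemma 3.1.** *Let $p:R^n\to R^n$ be any Lipschitz mapping, let $x\in R^n$, and put $\bar z=(x,p(x))$. Let $\mathcal G$ be a finite family of $C^1$ mappings from a neighborhood of $\bar z$ into $R^n$, each with a Jacobian of rank $n$ at $\bar z$. Suppose that*

$$\text{for every } w \text{ near } x \text{ there is } G\in\mathcal G \text{ with } G(w,p(w))=0. \tag{7}$$

*Then $p$ is piecewise smooth on an open neighborhood of $x$.*

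*Proof.* Replace $\mathcal G$ by a minimal subfamily that satisfies (7) on some neighborhood of $x$, and fix $G\in\mathcal G$. By minimality, there are points $w^k\to x$ such that no other member of $\mathcal G$ vanishes at $(w^k,p(w^k))$. By continuity, the other members remain nonzero at $(w,p(w))$ for $w$ near $w^k$. Hence, for large $k$,

$$G(w,p(w))=0\quad\text{for all } w \text{ near } w^k. \tag{8}$$

In particular, $G(\bar z)=0$.

Given $d\in R^n$, choose $t_k\downarrow0$ so small that (8) applies to $w^k+t_kd$. Since $p$ is Lipschitz, the quotients $\big(p(w^k+t_kd)-p(w^k)\big)/t_k$ converge along a subsequence to some $v$. Since $G$ is $C^1$,

$$G(z')-G(z)=G'(\bar z)(z'-z)+o(\|z'-z\|)\qquad\text{as } z,z'\to\bar z.$$

Take for $z$ and $z'$ the points of the graph of $p$ over $w^k$ and $w^k+t_kd$. The left side is zero by (8). Dividing by $t_k$ and passing to the limit, we obtain

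$$G_w(\bar z)d+G_y(\bar z)v=0.$$

As $d$ was arbitrary, the range of $G_w(\bar z)$ lies in that of $G_y(\bar z)$. The $n\times n$ matrix $G_y(\bar z)$ therefore has the same rank as $G'(\bar z)$, so it is nonsingular.

By the implicit function theorem, the zeros of $G$ near $\bar z$ form the graph of a $C^1$ mapping $y_G$ defined near $x$. This holds for each of the finitely many $G\in\mathcal G$. By (7) and the continuity of $p$, we have $p(w)\in\{y_G(w):G\in\mathcal G\}$ for all $w$ near $x$. □

We now return to problem (1).

**Theorem 3.1.** *Let $f_0$ be convex and piecewise $C^2$ on $R^n$, let $f_i$, $i\in I$, be convex and $C^2$ on $R^n$, and let $D\neq\emptyset$. Suppose that multipliers exist at every point near $x$ and that (GAIPCQ) holds at $p(x)$. Then $p$ and $g$ are piecewise smooth on an open neighborhood of $x$. In particular, $g$ is semismooth at $x$.*

*Proof.* Put $\bar y=p(x)$. We construct a family $\mathcal G$ for Lemma 3.1, with one member for each pair $(J,K)$ that is independent at $\bar y$ and has $J\ne\emptyset$.

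Given such a pair, fix $j_0\in J$, and let $c:R^n\to R^r$, where $r=|J|+|K|-1$, have the components

$$h_j-h_{j_0},\quad j\in J\setminus\{j_0\},\qquad\text{and}\qquad f_i,\quad i\in K.$$

Let $\nabla c(y)$ be the $n\times r$ matrix of their gradients. The independence of (4) at $\bar y$ shows that $\nabla c(\bar y)$ has rank $r$. Append $n-r$ constant columns to $\nabla c(y)$ so that the resulting square matrix is nonsingular at $\bar y$, and let $Z(y)$ consist of the last $n-r$ rows of its inverse. Near $\bar y$, the matrix $Z(y)$ is a $C^1$ function of $y$, has rank $n-r$, and satisfies $Z(y)\nabla c(y)=0$. Define

$$G_{J,K}(w,y)=\begin{pmatrix}c(y)\\ Z(y)\big(M(w-y)-\nabla h_{j_0}(y)\big)\end{pmatrix}\in R^n, \tag{9}$$

where one block is absent if $r=0$ or $r=n$. This mapping is $C^1$ near $(x,\bar y)$. Its Jacobian there, with respect to $(w,y)$, is

$$\begin{pmatrix}0&\nabla c(\bar y)^T\\ Z(\bar y)M& *\end{pmatrix}.$$

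Both $\nabla c(\bar y)^T$ and $Z(\bar y)M$ have full row rank, so this matrix has rank $n$ whatever the block $*$ may be.

It remains to check (7). Let $w$ be near $x$, so that $y=p(w)\in D$ is near $\bar y$. From the vectors on the right side of (6), choose any basis of their span, and let $(J,K)$ index it. The left side of (6) is a linear combination of this basis. Its last coordinate shows that $J\ne\emptyset$ and that the coefficients indexed by $J$ sum to one. By (5), the pair is independent at $\bar y$, so $G_{J,K}$ belongs to $\mathcal G$. The first $n$ coordinates of the combination now give

$$M(w-y)-\nabla h_{j_0}(y)\in\operatorname{range}\nabla c(y),$$

and $c(y)=0$ because the pair is active at $y$. Hence $G_{J,K}(w,y)=0$.

By (3), $p$ is Lipschitz, so Lemma 3.1 shows that $p$ is piecewise smooth near $x$. The same is true of $g(w)=M(w-p(w))$, which is therefore semismooth at $x$. □

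**Remark 3.1.** Meng and Zhao (2004, Remark 3.1) identify the multipliers of equality constraints as an obstacle to their method. Here affine equations need no separate treatment. Write each as two inequalities. If some feasible point satisfies the nonaffine inequalities strictly, then Proposition 2.1 provides multipliers, and Theorem 3.1 applies whenever the enlarged system satisfies (GAIPCQ) at $p(x)$.

We finish by showing that the existence of multipliers does not follow from the other hypotheses and cannot be dropped. The example uses the known device of writing a closed convex set as the set of minimizers of a smooth convex function (cf. Azagra and Ferrera, 2002).

**Example 3.1.** Shapiro (1994) constructed a nonempty closed convex set $C\subseteq R^2$ whose Euclidean projection $P_C$ fails to be directionally differentiable at some point $u^0$. Write

$$C=\{u: a_k^Tu\le b_k,\ k=1,2,\dots\},\qquad \|a_k\|+|b_k|\le1.$$

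On $R^2\times R$, let $M$ be the identity, let $f_0=0$ with the single piece $0$, and put

$$f_1(u,s)=\sum_{k\ge1}2^{-k}\max\{a_k^Tu-b_k,\,0\}^3,\qquad f_2(u,s)=s.$$

The series and its termwise derivatives of orders one and two converge locally uniformly. Thus $f_1$ is convex and $C^2$, and $D=C\times(-\infty,0]$.

Since $\nabla f_1=0$ on $D$, no pair that is independent at a point of $D$ involves $f_1$. The other vectors in (4) are constant, so (GAIPCQ) holds throughout $D$. Assumption 3.4 of Meng and Zhao also holds at every $(u,s)$ near $x=(u^0,1)$, because any multiplier there must have $\mu_2=s>0$. However,

$$p(u,s)=\big(P_C(u),\min\{s,0\}\big).$$

So $g$ is not directionally differentiable at $x$. It is therefore neither semismooth at $x$ nor piecewise smooth near $x$.

## 4. CONCLUSION

When multipliers exist near $x$ and (GAIPCQ) holds at $p(x)$, the graph of the proximal mapping of (1) is locally covered by the finitely many manifolds defined by (9). Any Lipschitz mapping with such a cover is piecewise smooth. These two facts give the theorem of Meng and Zhao without their non-degeneracy assumption. Once multipliers exist, convexity enters only through (3). Lemma 3.1 may therefore be useful for other solution mappings that are already known to be Lipschitz.
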